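# Exponential quantum speedup in the reaction time of learning agents from the hardness of satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of its thinking can an agent do before it is asked? We construct a classical environment that teaches a function in $n$ steps and then holds a short examination under a deadline. A quantum agent passes with certainty, in time $\mathrm{polylog}\,n$ per step. We prove that any classical agent that passes with non-negligible probability yields a data structure which evaluates the function on most inputs, about as fast as the agent reacts. Two conditional separations follow, for worst-case lessons. If no randomized algorithm for formula satisfiability is exponentially faster than exhaustive search, classical agents need reaction time $n^{1-o(1)}$, even with arbitrary polynomial memory and preparation. Under the randomized Satisfiability Hypothesis, they fail even when given time $2^{(\log n)^\beta}$ in every step, for any $\beta<1$. No cryptographic assumption or quantum access to the environment is used.

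## I. Introduction

An agent that acts in real time earns nothing for a correct action that comes too late. Paparo, Dunjko, Makmal, Martin-Delgado and Briegel [1] based a quantum advantage on this observation. Their agent exchanges classical percepts and actions with its environment, and uses a quantum walk to reduce its internal time quadratically. The comparison is with one classical procedure, and it assumes that a coherent encoding of a stationary distribution is available. The cost of renewing that state was studied in [2].

Behind this result lies a broader question. Can a quantum agent in a classical environment react much faster than *every* classical agent, including one that remembers everything and has prepared at length?

The larger advantages known for agents and related interactive tasks mostly have one of three sources. The environment may be queried in superposition [3, 4]. The task may rest on a cryptographic assumption [5–8]. Or the memory of the classical agent may be restricted [9–12]. Quantum precomputation has also been studied as a way to shorten quantum algorithms [13].

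Here we obtain an exponential advantage in reaction time from the worst-case classical hardness of satisfiability. The main step is unconditional and applies to every function $f$. We give an examination for which a quantum agent can do all its evaluations of $f$ before the questions arrive, whereas a classical agent must be able to evaluate $f$ on demand. We know of no earlier superpolynomial separation in reaction time, against classical agents with arbitrary polynomial memory and preparation, that rests only on the hardness of satisfiability.

The examination is built from known parts. It uses the interactive hashing of Naor, Ostrovsky, Venkatesan and Yung [14], which Morimae and Yamakawa [7] proposed to run coherently. It ends with the measurement of the hidden matching problem [9]. The closest earlier work is by Malavolta and Mour [11], who apply coherent hashing to streamed data and prove soundness against provers that cannot store the stream. Our contribution is a reduction that preserves *time* and places no limit on memory, together with its consequences.

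## II. Learning agents and reaction time

We consider episodes with two parts, a *lesson* and an *examination*. The total internal time spent before the examination is the *lesson time* $T$. The largest internal time spent on one step of the examination is the *reaction time* $t$. An impatient environment limits $t$.

Suppose the lesson describes a function $f$ that takes $n$ operations to evaluate, on inputs of $\mathrm{polylog}\,n$ bits. A classical agent could wait for a question and then spend time $n$. It could instead tabulate $f$, but there are superpolynomially many inputs. Between these extremes lie all possible data structures, and a lower bound must exclude every one of them.

A quantum agent can evaluate $f$ once and keep the state

$$|f\rangle\propto\sum_y(-1)^{f(y)}|y\rangle .$$

This state is no substitute for a table, since a chosen value $f(y)$ cannot in general be read from it [15]. We therefore look for questions that the state can answer *once*. A classical memory that answers them once can be copied and questioned again, and we arrange that such repeated questioning reveals $f$ almost everywhere. Rewinding arguments of this kind also underlie [6, 16].

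## III. Quantum agents that deliberate in advance

### A. The environment

The lesson consists of $n$ percepts. Each names one gate of a reversible program for a function $f:\{0,1\}^m\to\{0,1\}$. Let $F$ be the parity of $f$ on $\ell$ separate inputs, so that $F$ is defined on $q=\ell m$ bits.

A *question* starts with the set $A=\mathbb F_2^q$. The environment cuts $A$ into two halves along a random hyperplane, and the agent chooses one half. This is repeated until two points $z,z'$ remain. The agent must then state $F(z)\oplus F(z')$.

The examination consists of $r$ questions and is rewarded only if all answers are right. The numbers $m,\ell,r$ are at most polylogarithmic in $n$. The environment keeps no secrets, and it can compute the reward afterwards in nearly linear time.

### B. Quantum speed-up of the reaction time

The quantum agent proceeds as follows.

1. **Initialize.** Prepare $r\ell$ uniform superpositions over $\{0,1\}^m$.
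2. **Learn.** Apply each perceived gate to every copy. This produces $r$ copies of $|F\rangle=|f\rangle^{\otimes\ell}$.
3. **Choose.** Use one copy for each question. Given a cut, measure on which side the register lies, and choose that side.
4. **Answer.** When two points remain, measure their relative sign.

It always earns the reward, in polylogarithmic time per step (Theorem 1).

By contrast, a classical agent that earns the reward with probability $\gamma$ yields a data structure for $f$. Up to polylogarithmic factors, the structure is built in time $(T+t+n)/\gamma$ and answers almost all queries in time $t$ (Theorem 2). We turn this into lower bounds using either of two hypotheses about bounded-error classical algorithms.

**H1.** For no $\varepsilon>0$ can satisfiability of Boolean formulas with $N$ variables and size $M$ be decided in time $2^{(1-\varepsilon)N}M^{O(1)}$.

**H2.** For no $\varepsilon>0$ can satisfiability of CNF formulas of length $L$ be decided in time $2^{O(L^{1-\varepsilon})}$.

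H1 follows from the same statement for CNF formulas of unbounded clause width. H2 is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [17]. The recent refutations of the Exponential Time Hypothesis contradict neither of them; see [18].

Under H1, no classical agent with polynomial lesson time and reaction time $n^{1-\varepsilon}$ earns an inverse-polynomial reward on every lesson (Theorem 3). The exponent is optimal, and the quantum agent needs only $\mathrm{polylog}\,n$ qubits.

Under H2, no classical agent with time $2^{(\log n)^\beta}$ per step earns reward $2^{-(\log n)^\beta}$ on every lesson, for any $\beta<1$ (Theorem 4). Here the quantum agent uses nearly linearly many qubits. The proof repeatedly teaches the classical agent a lesson built from its own memory.

Without any hypothesis we obtain a dichotomy for short examinations with random percepts (Theorem 5). Either polynomial preparation can make every polynomial-time classical agent react in polylogarithmic time, or quantum agents have a superpolynomial advantage in reaction time.

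We also prove unconditional bounds in two other models. One counts only memory accesses, and the environment is non-explicit (Theorem 6). The other concerns agents embodied on a lattice with finite signal speed (Theorem 7).

## IV. Discussion

The speed-up comes from keeping a quantum state between percepts. The reduction applies to any agent whose memory is classical between steps, even if it deliberates with a quantum walk. Theorem 6 covers such agents explicitly.

Theorem 4 also limits emulation. Under H2, a classical machine cannot imitate a quantum processor instruction by instruction with polylogarithmic delay, even with total variation error $0.99$ over the whole run. Otherwise it could imitate our quantum agent.

The results have clear limits. The advantage concerns reaction time, and the total work in an episode is nearly linear for both kinds of agent. The environment is designed for the separation, the lower bounds are for worst-case lessons, and our constants are very large. We do not prove Theorems 3 and 4 unconditionally. By the remark after Theorem 2, that would require a superpolylogarithmic lower bound on query time for an explicit data structure problem. It remains open whether a single round of questioning suffices.

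## V. Appendix

### A. Formal definitions of agents and environments

Put $\lambda=\lceil\log_2 n\rceil$. The notation $\tilde O$ hides factors polynomial in $\lambda$. Sums of bits are taken modulo 2.

**Definition 1 (Classical agent).** A classical agent is a randomized program for a random-access machine with words of $O(\log n)$ bits and a standard instruction set. It is given $n$, and its memory persists between steps. Its bounds $T$ and $t$ are at most polynomial in $n$ and hold on all histories. The time $T$ may be distributed freely before the examination.

The environment has an input length $m=\tilde O(1)$, a width $w\ge m$, and an accuracy $\zeta\in(0,1)$ with $1/\zeta=\tilde O(1)$. The other parameters are

$$a=2^{-26},\qquad \ell=\Big\lceil\frac{24}{a\zeta}\Big\rceil,\qquad q=\ell m,\qquad \nu=\Big\lceil\frac2a\ln\frac{12}{\zeta}\Big\rceil,\qquad \theta=\frac{\zeta}{12\nu},$$

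$$k=\Big\lceil2\log_2\frac{16}\theta\Big\rceil,\qquad K=2^k,\qquad R=\Big\lceil\frac{20q}{\theta}\Big\rceil,\qquad \eta=\frac{\theta}{8K},\qquad r=\Big\lceil\frac{\lambda^2+1}{\eta}\Big\rceil .$$

These numbers and their inverses are $\tilde O(1)$. They satisfy $\theta\le a$ and $12\le k\le q$.

**Definition 2 (Lesson).** A lesson for $f$ is a sequence of $n$ gates from $\{I,\mathrm{NOT},\mathrm{CNOT},\mathrm{Toffoli},Z,\mathrm{CZ}\}$ on $w$ wires. Their product must map $|y\rangle|0\rangle$ to $(-1)^{f(y)}|y\rangle|0\rangle$ for all $y\in\{0,1\}^m$.

The environment is *narrow* if $w=2m$ and *wide* if $w=m+n$. Unless stated otherwise, $m=\lambda^3$ and $\zeta=10^{-3}$.

Given a lesson, one evaluates $f$ classically in time $\tilde O(n)$. Conversely, a Boolean circuit with $g$ gates gives a wide lesson with $O(g)$ gates: compute, apply $Z$, and uncompute. Short lessons are padded with identities.

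**Definition 3 (Examination).** Let $F(y_1,\dots,y_\ell)=\sum_i f(y_i)$. A question starts with $A=\mathbb F_2^q$ and all $q$ coordinates *free*. For $j=q,\dots,2$:

- The percept is a uniformly random nonzero $h\in\mathbb F_2^j$, indexed by the free coordinates.
- The action is a bit $c$, and $A$ is intersected with $\{z:h\cdot z=c\}$.
- The first coordinate in the support of $h$ ceases to be free.

The free coordinates always identify $A$ with a space $\mathbb F_2^j$. At the end $A=\{z,z'\}$, and one more action is taken, which is right if it equals $F(z)+F(z')$. The reward is 1 if $r$ successive questions are all answered rightly, and 0 otherwise. There is no earlier feedback.

An agent *earns* $\gamma(n)$ if, for all large $n$ and every lesson, its expected reward is at least $\gamma(n)$.

**Theorem 1 (Behavior of the quantum agent).** *The quantum agent earns 1. It uses $\tilde O(w)$ qubits, and $\tilde O(1)$ elementary operations for initialization and for each step.*

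*Proof.* Initialization takes $r\ell m$ Hadamard gates on blank qubits, and each lesson step takes $r\ell$ gates. During a question the register is proportional to $\sum_{z\in A}(-1)^{F(z)}|z\rangle$. Measuring $h\cdot z$ and reporting the outcome preserves this form. When $A=\{z,z'\}$, the state is an eigenvector of the Pauli operator $X^{z+z'}$ with eigenvalue $(-1)^{F(z)+F(z')}$. The agent finds $z+z'$ by Gaussian elimination and measures this operator. ∎

### B. Behavior of classical agents

A *position* consists of the agent's memory and the state of the examination. Its *level* is the dimension of $A$. A *move* draws a percept and lets the agent act. Since positions are classical, we can make independent moves from the same position.

A *starting position* is one at the beginning of a question. Its *error* is the probability that this question is answered wrongly.

We first force two prescribed points to survive, adapting the rewinding of [14]. To *steer* a pair $y\ne y'$ in $A$ through one level, make up to $R$ independent moves and keep the first whose half contains both points. If there is none, steering fails.

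**Lemma 1 (Steering).** *From any starting position, the following two distributions of a level-$k$ position and an ordered pair have total variation distance at most $\theta/2$.*

*(i) Make ordinary moves down to level $k$, then choose a uniform pair of distinct points in $A$.*

*(ii) Choose a uniform pair of distinct points in $\mathbb F_2^q$, then steer it down to level $k$.*

*Proof.* Fix a position of level $j>k$. Identify $A$ with $\mathbb F_2^j$, and put $J=2^j$, $\chi_h(z)=(-1)^{h\cdot z}$ and $B=(-1)^c$. Define $\psi(z)=\mathbb E[B\chi_h(z)]$. Each of its at most $J-1$ nonzero Fourier coefficients has modulus at most $1/(J-1)$. Hence $\mathbb E_z\psi(z)^2\le1/(J-1)$.

For $y\neq y'$ we have $\mathbb E\chi_h(y+y')=-1/(J-1)$. A move therefore keeps both points with probability

$$p(y,y')=\tfrac14\,\mathbb E\big[(1+B\chi_h(y))(1+B\chi_h(y'))\big]=\bar p+\frac{\psi(y)+\psi(y')}4,$$

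where $\bar p=\frac{J-2}{4(J-1)}\ge\frac15$.

Suppose we move first and then choose the pair. The pair has density $p/\bar p$ with respect to the uniform distribution. Given the pair, the move is an ordinary move conditioned on keeping it.

Replacing this conditioned move by steering changes the distribution by at most $\mathbb E[p(1-p)^R]/\bar p\le5/R$. Replacing the density $p/\bar p$ by 1 changes it by at most

$$\frac{\mathbb E|p-\bar p|}{2\bar p}\le\frac5{4\sqrt{J-1}}\le1.3\cdot2^{-j/2}.$$

We pass from (i) to (ii) by choosing the pair one level earlier at a time. The total change is at most

$$\sum_{j=k+1}^q\Big(1.3\cdot2^{-j/2}+\frac5R\Big)\le4\cdot2^{-k/2}+\frac{5q}R\le\frac\theta2 .\qquad∎$$

The agent may refuse to keep our pair through the last levels. The next lemma shows that it cannot, however, confine its final pairs to small clusters.

**Lemma 2 (Spreading).** *Fix a position of level $k$ and a partition of its set $A$. Suppose at most $2^{-24}K^2$ ordered pairs of distinct points lie in a common class. Then the final two points lie in different classes with probability at least $1/2$.*

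*Proof.* At a later position, let $d(z)$ count the other surviving points in the class of a surviving point $z$. Put $\Phi=\sum_zd(z)$, the number of surviving ordered pairs within classes. After one move this number is

$$\Phi'=\frac14\Big[\Phi+\sum_{(z,z')}\chi_h(z+z')+2B\sum_zd(z)\chi_h(z)\Big],$$

where the first sum runs over the pairs counted by $\Phi$. That sum has nonpositive expectation.

Since $d(z)^2\le\Phi$, Parseval's identity gives, for $J=|A|\ge4$,

$$\mathbb E_h\Big(\sum_zd(z)\chi_h(z)\Big)^2\le\frac J{J-1}\sum_zd(z)^2\le\frac43\Phi^{3/2}.$$

Thus $\mathbb E\Phi'\le\Phi/4+\Phi^{3/4}\le(\Phi^{1/4}+1)^4/4$. Also $\mathbb E\Phi'\le\Phi/2$, because the cut separates each pair with probability at least $1/2$.

Let $X_j$ be the value of $\Phi^{1/4}$ at level $j$. Jensen's inequality yields

$$\mathbb EX_{j-1}\le\frac{\mathbb EX_j+1}{\sqrt2},\qquad \mathbb EX_{j-1}\le2^{-1/4}\,\mathbb EX_j .$$

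We have $X_k\le2^{(k-12)/2}$, so the first bound gives $\mathbb EX_{12}\le1+1/(\sqrt2-1)<3.5$. The second then gives $\mathbb EX_1\le3.5\cdot2^{-11/4}$. If the final points share a class, then $X_1=2^{1/4}$. This event therefore has probability at most $3.5/8$. ∎

**Lemma 3 (Linking).** *From a starting position of error at most $\eta$ one obtains a procedure $\mathrm{Link}(y,y')$ that runs $\tilde O(1)$ steps of the agent. For independent uniform $y,y'\in\mathbb F_2^q$, it returns a bit with probability at least $a$. It returns a bit different from $F(y)+F(y')$ with probability at most $\theta$.*

*Proof.* If $y=y'$, return 0. Otherwise steer the pair to level $k$. From the position reached, play the rest of the question $4K$ times independently. Each play gives an edge $\{z,z'\}$, labelled by the agent's answer. If these edges connect $y$ to $y'$, return the sum of the labels along a path. In all other cases return nothing.

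We analyze this under distribution (i) of Lemma 1. Each play, together with the moves before it, is an ordinary question. Some label is therefore wrong with probability at most $4K\eta=\theta/2$. If all labels are right, any returned bit is right.

Call a play *early* if the connected components before it satisfy the hypothesis of Lemma 2. An early play merges two components with conditional probability at least $1/2$. There are fewer than $K$ merges, so the expected number of early plays is at most $2K$.

By Markov's inequality, with probability at least $1/2$ not all $4K$ plays are early. In that case more than $2^{-24}K^2$ ordered pairs end up connected. Given the level-$k$ position, our pair is uniform and independent of the graph. It is thus connected with probability at least $2^{-25}=2a$.

Passing to distribution (ii) changes each probability by at most $\theta/2$, and $\theta\le a$. ∎

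The *average error* of a randomized procedure for $f$ is its error probability on a uniformly random input. An *example* is a pair $(u,f(u))$ with $u$ uniform. The next step is the familiar embedding argument for direct products [19].

**Lemma 4 (Evaluation).** *Take a starting position of error at most $\eta$ and $2\ell\nu$ independent examples. With probability at least $1/2$ over the examples, they give a procedure for $f$ that has average error at most $\zeta/2$ and runs $\tilde O(1)$ steps of the agent.*

*Proof.* Write $(y,y')=(u_1,\dots,u_s)$ with $s=2\ell$, so that $F(y)+F(y')=\sum_if(u_i)$. A *trial* on input $u$ puts $u$ in a random slot, fills the other slots with examples, and calls Link. If a bit is returned, it subtracts the known values. We make $\nu$ trials with disjoint sets of examples and output the first result, or 0 if there is none.

Let $G(u_1,\dots,u_s)$ be the probability that Link returns a bit, and let $\mu\ge a$ be its mean. The functions $\mathbb E[G\mid u_i]-\mu$ are projections of $G-\mu$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}G\le\mu$.

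A trial on $u$ gives a result with probability $g(u)=\frac1s\sum_i\mathbb E[G\mid u_i=u]$. By convexity $\operatorname{Var}g\le\mu/s$. Chebyshev's inequality gives $\Pr[g(u)<\mu/2]\le4/(as)$.

Given $u$, the trials are independent. For uniform $u$, each gives a wrong result with probability at most $\theta$. The error, averaged also over the examples, is at most

$$\frac4{as}+e^{-a\nu/2}+\nu\theta\le\frac\zeta4 .$$

Markov's inequality completes the proof. ∎

**Theorem 2 (Behavior of classical agents).** *Suppose a classical agent with lesson time $T$ and reaction time $t$ has expected reward at least $\gamma\ge2^{-\lambda^2}$ on a lesson for $f$.*

*(a) There are a starting position and $\tilde O(1)$ examples from which $f$ is evaluated with average error at most $\zeta$, by running $\tilde O(1)$ steps of the agent within one question. This holds for every agent whose memory is classical between steps, whatever the form of the lesson.*

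*(b) Given the lesson and $\gamma$, a randomized algorithm builds a read-only table in time $\tilde O((T+t+n)/\gamma)$. With probability at least $1-1/n$, the table allows $f$ to be evaluated in time $\tilde O(t)$ with average error at most $\zeta$.*

*Proof.* Consider the event that all $r$ starting positions have error above $\eta$ and all answers are right. Conditioning on one question at a time bounds its probability by $(1-\eta)^r\le\gamma/2$. Hence, with probability at least $\gamma/2$, some starting position has error at most $\eta$. Lemma 4 now gives (a).

For (b), generate a *candidate* by simulating the episode up to the start of a uniformly chosen question and drawing the examples. With probability at least $\gamma/(4r)$, its procedure has average error at most $\zeta/2$. Among $\lceil(4r/\gamma)\ln(2n)\rceil$ candidates there is such a one, except with probability $1/(2n)$.

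Estimate each candidate's error on $\tilde O(1)$ random inputs, computing $f$ from the lesson. By Hoeffding's inequality all estimates are accurate to $\zeta/4$, except with probability $1/(2n)$. Keep the candidate with the smallest estimate. Its average error is at most $\zeta$.

The table holds the examples and the position, with the used memory cells sorted by address. During an evaluation, the agent's writes go to a separate search tree and are undone on rewinding. Each simulated step thus costs $\tilde O(t)$. ∎

*Remark.* There is a converse. An agent that chooses halves uniformly at random ends with a uniform pair of distinct points. If it has a table for $f$ with average error $\zeta'$, it passes with probability at least $1-2r\ell\zeta'$, using $2\ell$ evaluations per question. Reacting quickly is therefore the same classical problem as evaluating $f$ after preprocessing, up to polylogarithmic factors in time and error.

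### C. Lower bounds from satisfiability

We pass from average to worst-case inputs through low-degree polynomials, as in [20, 21]. Let $\mathbb K=\mathbb F_{2^b}$, identified with $\mathbb F_2^b$. Let $P:\mathbb K^v\to\mathbb K$ have total degree at most $D$, where $2^b>4(D+1)$ and $(v+3)b\le m$. Define

$$f_P(y,c)=c\cdot P(y),\qquad y\in\mathbb K^v,\quad c\in\mathbb F_2^b,$$

padded to $m$ bits with unused inputs.

**Lemma 5.** *(a) If $P$ is given as a sum of $G$ arithmetic formulas of depth at most $\Delta$, one can construct a narrow lesson for $f_P$ with $O(G4^\Delta b^3)$ gates.*

*(b) Given a procedure for $f_P$ with average error at most $10^{-3}$, one can compute $P$ at any point with error at most $2^{-e}$, using $\mathrm{poly}(D,m,e)$ calls and additional time.*

*Proof.* (a) Ben-Or and Cleve [22] show that a formula $Q$ of depth $\Delta$ has a three-register program of length at most $4^\Delta$ whose only effect is $\rho_1\leftarrow\rho_1+\rho_2Q$. Each instruction has the form $\rho_i\leftarrow\rho_i\pm\rho_jx$, where $i\ne j$ and $x$ is a variable or a constant.

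Field multiplication is bilinear over $\mathbb F_2$, so an instruction takes at most $b^3$ Toffoli or CNOT gates. For each summand, set $\rho_2=1$, run the program, apply CZ between corresponding bits of $\rho_1$ and $c$, and uncompute. The phases multiply to $(-1)^{f_P}$.

(b) Write $\zeta=10^{-3}$. For all but an $8\zeta$ fraction of $y$, the error over the remaining inputs is at most $1/8$. For such $y$, bit $i$ of $P(y)$ is obtained with probability at least $3/4$ by adding the values at a random $c$ and at $c$ with bit $i$ flipped. Majority votes give a procedure for $P$ with average error at most $9\zeta$.

For arbitrary $y$, choose $y'$ uniformly and evaluate at $y+\xi y'$ for $4(D+1)$ distinct nonzero $\xi\in\mathbb K$. Each point is uniform. With probability at least $1-36\zeta$, at most $D+1$ values are wrong. Reed–Solomon decoding then recovers $P$ on the line, and hence $P(y)$. Repetition reduces the error. ∎

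Let $\phi$ be a Boolean formula with $N$ variables and size $M$. Balance it to depth $O(\log M)$ over AND and NOT [23]. Replace these gates by $xx'$ and $1+x$ to get a polynomial $\tilde\phi$. For independent uniform $\omega_i\in\mathbb K$, put

$$Q(x)=\tilde\phi(x)\prod_{i=1}^N\big(1+(1+\omega_i)x_i\big),\qquad W=\sum_{x\in\{0,1\}^N}Q(x).$$

The polynomial $Q$ has a formula of depth $O(\log(NM))$ and degree at most some $D=(NM)^{O(1)}$. Choose the least $b$ with $2^b>\max\{4(D+1),8N\}$.

The value $W$ is the sum of $\prod_i\omega_i^{x_i}$ over the satisfying assignments. It is zero if $\phi$ is unsatisfiable. Otherwise it is nonzero with probability at least $7/8$, by the Schwartz–Zippel lemma. To decide satisfiability it therefore suffices to compute $W$.

**Theorem 3 (Arbitrary polynomial preparation).** *Assume H1. For all constants $C\ge1$ and $0<\varepsilon<1$, no classical agent with $T\le n^C$ and $t\le n^{1-\varepsilon}$ earns $n^{-C}$ in the narrow environment.*

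*Proof.* Suppose such an agent exists, and let $N$ be large. We split the variables, as in [24]. Put $\kappa=\lfloor N/(4C)\rfloor$ and

$$P(y)=\sum_{u\in\{0,1\}^\kappa}Q(u,y).$$

By Lemma 5(a), $f_P$ has a narrow lesson of length $n=2^\kappa(NM)^{c_0}$ for an absolute constant $c_0$. The size condition holds because $N$ and $b$ are $O(\lambda)$, while $m=\lambda^3$.

Theorem 2 builds a table in time $\tilde O(n^{2C})\le2^{N/2}(NM)^{O(1)}$. By Lemma 5(b), each value of $P$ then costs $2^{(1-\varepsilon)\kappa}(NM)^{O(1)}$, with error $2^{-2N}$.

Summing $P$ over the $2^{N-\kappa}$ Boolean points gives $W$, with high probability, in total time $2^{N-\varepsilon\kappa}(NM)^{O(1)}$. This contradicts H1. ∎

The exponent is optimal. An agent that stores the lesson and evaluates $f$ directly earns 1 with $t=\tilde O(n)$.

The next proof iterates the reduction. It follows the bootstrapping idea of Impagliazzo and Wigderson [25] and, more closely, Williams's self-improvement of circuit-analysis algorithms [26].

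**Theorem 4 (Faster classical clocks).** *Assume H2. Let $0<\beta<1$ and $\tau(n)=2^{(\log_2n)^\beta}$. No classical agent with $T\le n\tau(n)$ and $t\le\tau(n)$ earns $1/\tau(n)$ in the wide environment.*

*Proof.* Suppose such an agent exists, and let $\phi$ be a CNF formula of large length $L$. Put

$$\kappa=\lceil L^{1/(2-\beta)}\rceil,\qquad H=\lceil L/\kappa\rceil\le2\kappa^{1-\beta}.$$

Add unused variables so that $N=\kappa H$. Define

$$P_0=Q,\qquad P_{i+1}(y)=\sum_{u\in\{0,1\}^\kappa}P_i(u,y).$$

Every $P_i$ has degree at most $D=L^{O(1)}$, and $P_H=W$.

We construct lessons for $f_{P_i}$ of lengths $n_i\ge2^\kappa$. At these lengths $\lambda\ge\sqrt L$. Thus $(N+3)b\le\lambda^3$, and factors polynomial in $L$ are $\tilde O(1)$. For large $L$, all the $\tilde O(1)$ factors below are smaller than $\tau_i=\tau(n_i)$, uniformly in $i$. The formula for $Q$ gives the first lesson, with $n_0=2^\kappa$.

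*From a lesson to a table.* Given lesson $i$, Theorem 2 builds a table in time at most $n_i\tau_i^3$. By Lemma 5(b), we can then evaluate $P_i$ at any point in time $\tau_i^2$, with error at most $2^{-Nb-\kappa}$.

Choose one random tape for this evaluation and append it to the table. There are at most $2^{Nb}$ points, so the tape works for all of them except with probability $2^{-\kappa}$. We now have a deterministic program for $P_i$. It runs for $\tau_i^2$ steps and reads a table of $S\le2n_i\tau_i^3$ words.

*From the table to the next lesson.* We build a circuit that takes $y$ and runs this program on all $2^\kappa$ inputs $(u,y)$ in lockstep. Each run keeps a list of its own writes, which costs $\tilde O(\tau_i^2)$ gates per step.

The table reads of one step are served together. Sort the $S$ table entries and the $2^\kappa$ requests by address, copy each entry to the requests that follow it, and sort back. Sorting networks [27] do this with $\tilde O(S+2^\kappa)$ gates. Finally add the $2^\kappa$ results and take the inner product with $c$.

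The circuit computes $f_{P_{i+1}}$ and has size

$$\tilde O\big(\tau_i^2S+\tau_i^42^\kappa\big)=\tilde O(n_i\tau_i^5).$$

It gives a wide lesson of length $n_{i+1}=\lceil n_i\tau_i^6\rceil$, constructed in time $\tilde O(n_{i+1})$.

*Total cost.* Put $x_i=\log_2n_i$. Then $x_{i+1}\le x_i+7x_i^\beta$, and concavity gives $x_{i+1}^{1-\beta}\le x_i^{1-\beta}+7$. Therefore

$$x_H^{1-\beta}\le\kappa^{1-\beta}+7H\le15\kappa^{1-\beta},$$

so $n_H=2^{O(\kappa)}$. All stages succeed except with probability at most $2H2^{-\kappa}$. Evaluating the last lesson directly gives $W$.

Satisfiability is thus decided in time $2^{O(L^{1/(2-\beta)})}$, contrary to H2. ∎

### D. An unconditional dichotomy

Call an environment a *quiz* if it has the following form. It first presents a lesson of $\tilde O(n)$ bits. It then runs $\tilde O(1)$ steps with one-bit actions, in which the percepts are independent and uniform on sets $\{0,\dots,M_i-1\}$. The number of steps and the integers $M_i$ are computable from $n$ in time $\tilde O(1)$. The reward is any binary function of the history.

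Our environments are quizzes. Call a classical agent *prompt* if its lesson time is polynomial and its reaction time is $\tilde O(1)$.

**Theorem 5.** *Exactly one of the following holds.*

*(i) For every quiz and every polynomial-time classical agent, some prompt classical agent reproduces the distribution of examination histories, on every lesson, within total variation distance $O(1/\log n)$.*

*(ii) There is a quiz in which a polynomial-time classical agent earns 1, a quantum agent earns 1 with $\tilde O(1)$ time per step, and no prompt classical agent earns $n^{-C}$ for any constant $C$.*

*Proof.* The two statements clearly exclude each other. Suppose (ii) fails. By Theorem 1, each of our wide environments, for any polylogarithmic $m$ and $1/\zeta$, then has a prompt agent with inverse-polynomial reward.

Take any quiz with $s$ steps and any polynomial-time agent. Simulate the agent through the lesson and fix its remaining random tape. Represent percept $i$ as $v_i\bmod M_i$, where $v_i$ has $b$ bits. Choose $b=\tilde O(1)$ so that $\sum_iM_i2^{-b}\le1/n$.

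Action $i$ is now computed from $v_1,\dots,v_i$ by a circuit of polynomial size. Convert these $s$ circuits into wide lessons of a common polynomial length at least $n$, with $m\ge sb$ and $\zeta\le1/(s\lambda)$. Theorem 2 builds a table for each in polynomial time.

On receiving percept $i$, the new agent chooses a random $v_i$ consistent with it. It fills the unused inputs with random bits and reads its action from table $i$. The sequence of the $v_i$ is within $O(1/n)$ of uniform. All actions therefore agree with those of the original agent, except with probability $s\zeta+O(s/n)=O(1/\log n)$. This proves (i). ∎

### E. Comparison of agent models

We first count only memory accesses. Computation within a step is free for both agents, but all information carried between steps must be held in memory.

An agent with classical memory keeps $S$ bits. In a step it knows $n$, the step number and the percept. It makes at most $t$ queries to its memory, possibly in superposition, and then outputs an action and a list of bits to overwrite.

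The lesson is now a string $x\in\{0,1\}^n$. It selects a function $f_x$ from a fixed family known to both agents.

**Theorem 6 (Memory accesses).** *There is a non-explicit family $(f_x)$ with the following property. An agent with quantum memory earns 1 with $\tilde O(n)$ accesses in the lesson and $\tilde O(1)$ accesses per examination step. Every agent with $S\le2^{\lambda^2}$ classical bits that earns $2^{-\lambda^2}$ has $t\ge n/\lambda^{O(1)}$, however many accesses it makes in the lesson.*

*Proof.* The quantum agent stores $x$, reads it once at the end of the lesson, and writes $r\ell$ copies of $|f_x\rangle$. It then proceeds as in Theorem 1.

The lower bound is a counting argument in the style of Miltersen [28]. By Theorem 2(a), each $x$ has a table of $S'=2^{\lambda^2+1}$ bits from which one fixed procedure evaluates $f_x$ with average error at most $\zeta$. The procedure makes $\tilde O(t)$ queries and keeps overwritten bits in a private list.

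For each input $u$, its probability of returning 1 is a polynomial of degree $e=\tilde O(t)$ in the table bits [29]. Thresholding at $1/2$ gives $f_x(u)$ for all but a $2\zeta$ fraction of $u$.

A threshold function of degree $e$ is determined by its Fourier coefficients of degree at most $e$ [30]. There are thus at most $2^{(S'+1)^{e+1}}$ of them. Let $e_0$ be the largest integer with $(e_0+1)(\lambda^2+2)\le n-2$.

A family that admits $e\le e_0$ is specified by $2^m$ threshold functions, $2^n$ tables, and the locations of the errors. With $h_2$ the binary entropy, the base-2 logarithm of the number of such families is at most

$$2^m(S'+1)^{e_0+1}+2^nS'+h_2(2\zeta)\,2^{m+n}\le\tfrac34\,2^{m+n}$$

for large $n$. There are $2^{2^{m+n}}$ families in all, so some family forces $e>e_0$. ∎

Finally, consider a classical agent embodied on the lattice $\mathbb Z^d$, with $d$ fixed. Each site holds $O(1)$ bits and is updated once per tick from its neighbors, by a fixed rule with independent local randomness. Percepts enter and actions leave at the origin. Examination steps last $t$ ticks and follow one another without pause. The size of the agent and its lesson time are unrestricted.

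Bounds of the following kind can also be drawn from memory separations such as [9, 11]. We include this one because it holds in the same explicit environment as Theorem 3.

**Theorem 7 (Embodied agents).** *A lattice agent that earns $2^{-\lambda^2}$ in the narrow environment has $t\ge n^{1/d}/\lambda^{O(1)}$.*

*Proof.* For $x\in\{0,1\}^{2^\kappa}$ put

$$P_x(y)=\sum_{I\subseteq\{1,\dots,\kappa\}}x_I\prod_{i\in I}y_i .$$

By Lemma 5(a), all the functions $f_{P_x}$ have narrow lessons of length $n$, for some $\kappa$ with $2^\kappa\ge n/\lambda^{O(1)}$.

A question lasts $qt$ ticks. The procedure of Theorem 2(a) therefore depends only on the $O((qt)^d)$ bits within that distance of the origin, and on $\tilde O(1)$ further bits. By Lemma 5(b), these bits determine $P_x$ and hence $x$. So $O((qt)^d)+\tilde O(1)\ge2^\kappa$. ∎

The quantum agent for the narrow environment has only $\tilde O(1)$ qubits. Its time per step remains $\tilde O(1)$ when they are arranged on a line.
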